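# Uncertainty Quantification with Symmetric Marginals Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract** The worst-case probability of a polyhedron under mean and covariance information can be computed by semidefinite programming, also when the random vector is known to be symmetric. We ask what happens if only each of its components is known to be symmetric. The ambiguity set is then still convex, and it lies between two tractable ones. We prove that nevertheless no algorithm decides whether the worst-case probability strictly exceeds a prescribed level. This holds in a fixed (large) dimension, for a fixed number of linear safety constraints, and for positive definite covariance matrices. In that dimension, neither the worst-case probability nor the associated chance constraint has an exact finite conic reformulation that depends semialgebraically on the data. If the covariance matrix is positive definite and the mean is strictly safe, the probability can still be approximated by semidefinite programs whose size, in fixed dimension, is polynomial in the inverse accuracy. For nested moment ambiguity sets with polyhedral confidence sets, and without a Slater condition, even approximation is impossible, under symmetric as well as unimodal marginals.

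## 1 Introduction

Let a random vector $\tilde z\in\mathbb R^P$ describe a system that is safe when $S\tilde z\le t$, where $S\in\mathbb R^{J\times P}$ and $t\in\mathbb R^J$. If all we know about the distribution of $\tilde z$ is that it lies in an ambiguity set $\mathcal P$, then the best available safety guarantee is the value of the *uncertainty quantification problem*

$$\inf_{\mathbb P\in\mathcal P}\ \mathbb P[S\tilde z\le t]. \tag{1}$$

If $S$ and $t$ depend affinely on a decision $x$, then the cheapest decision with guarantee $1-\epsilon$ solves the *chance constrained program*

$$\min\Big\{c^\top x:\ x\in\mathcal X,\ \ \inf_{\mathbb P\in\mathcal P}\mathbb P[S(x)\tilde z\le t(x)]\ge1-\epsilon\Big\}. \tag{2}$$

Hanasusanto, Roitch, Kuhn and Wiesemann [6] chart the complexity of these problems when $\mathcal P$ combines moment conditions with a structural property. One of their findings is that problem (1) keeps a conic reformulation of polynomial size when symmetry is added to the moment conditions. Unimodality behaves similarly for a narrower class of moment conditions.

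In [6] the structural property refers to the *joint* distribution of $\tilde z$. Evidence for symmetry or unimodality, however, often comes from one histogram per parameter. Such evidence supports only the weaker statement that each *component* has the property. We therefore ask whether (1) remains tractable when the structural information is marginal. One might expect so. The ambiguity set is still convex and weakly closed. Moreover, under covariance information and marginal symmetry, the worst-case violation probability lies between the values of two semidefinite programs that differ by a factor of at most two.

Earlier work does not address this question. Sharp probability bounds are known for covariance information [1, 14], for univariate structured distributions [13], and for jointly symmetric or unimodal vectors [6, 9, 15, 16, 19]. Marginal symmetry and unimodality appear in [10], which bounds the risk of a sum from the means and variances of its terms, with no information on their dependence. The negative results in [1, 6, 7] assert $\mathcal{NP}$-hardness. The closest impossibility result that we know comes from statistical physics. Wang and Navascués [17] show that linear optimization over translation-invariant random fields on the infinite square lattice is undecidable, and that the set of their local marginals need not be semialgebraic. Our problems involve only finitely many real random variables.

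We show that

- under covariance information and symmetric marginals, it is undecidable whether (1) strictly exceeds a given level, and neither (1) nor (2) has a finite conic reformulation;
- the value of (1) can nevertheless be approximated at an explicit rate if the covariance bound is positive definite and the mean is strictly safe;
- for the nested moment ambiguity sets of [6], with no Slater condition imposed, symmetric or unimodal marginals make even the approximation of (1) impossible.

To state the main result, let $v^{c}(\Sigma,S,t)$ be the value of (1) over all distributions with mean zero and covariance matrix at most $\Sigma$. This is the generalized Chebyshev bound. Let $v^{ms}(\Sigma,S,t)$ be the value when, in addition, every component of $\tilde z$ is symmetric about zero.

**Theorem 1** *There are integers $P$ and $J$ with the following property. For every fixed rational $\epsilon\in(0,1)$, no algorithm decides, given a rational $P\times P$ matrix $\Sigma\succ0$ and a rational $J\times P$ matrix $S$, whether*

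$$v^{ms}(\Sigma,S,\mathbf e)>1-\epsilon .$$

*This remains true on instances with $v^{c}(\Sigma,S,\mathbf e)=1-\epsilon$.*

Thus one cannot even decide whether the symmetry of the components improves the Chebyshev bound at all.

Section 2 defines the ambiguity sets. Sections 3 and 4 treat problems (1) and (2), Section 5 gives the approximation scheme, and Section 6 collects the results and their limitations. The proofs are in the appendix.

*Notation.* We write $\mathbb N=\{1,2,\dots\}$. The vector of ones is $\mathbf e$, the unit vectors are $\mathbf e_i$, and $s_j^\top$ is the $j$-th row of $S$. The Dirac measure at $z$ is $\delta_z$. The image of a measure $\mu$ under a map $f$ is $f_\#\mu$, and for a number $r$ we write $r_\#\mu$ for its image under $z\mapsto rz$. The characteristic function of $\mu$ is $\hat\mu$. We abbreviate $\mathbb E[x\,\mathbb I_{[A]}]$ as $\mathbb E[x;A]$.

## 2 Ambiguity Sets

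As in [6], each ambiguity set is the intersection of a moment ambiguity set and a structural ambiguity set. All centers and modes are placed at the origin.

### 2.1 Moment Ambiguity Sets

The *Chebyshev ambiguity set* is

$$\mathcal P(\Sigma)=\{\mathbb P:\ \mathbb E_{\mathbb P}[\tilde z]=0,\ \ \mathbb E_{\mathbb P}[\tilde z\tilde z^\top]\preccurlyeq\Sigma\}.$$

A *nested moment ambiguity set* consists of joint distributions of $\tilde z$ and an auxiliary vector $\tilde u$:

$$\mathcal P^n=\big\{\mathbb P:\ \mathbb E_{\mathbb P}[A\tilde z+B\tilde u]=b,\ \ \mathbb P[(\tilde z,\tilde u)\in\mathcal C_i]\in[\underline p_i,\overline p_i]\ \ \forall i=1,\dots,I\big\}.$$

We only need a special case. Call $\mathcal P^n$ *simple* if its data are rational, $\mathcal C_I$ is a box of probability one, and $\mathcal C_1,\dots,\mathcal C_{I-1}$ are pairwise disjoint polytopes in the interior of $\mathcal C_I$ with prescribed probabilities. Simple sets satisfy the boundedness condition (B) and the nesting condition (N) of [6]. We do not assert the Slater condition (S) of [6] for them.

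### 2.2 Structural Ambiguity Sets

*Point symmetry.* The set $\mathcal P^s$ studied in [6] contains the distributions under which $\tilde z$ and $-\tilde z$ have the same law.

*Marginal symmetry.* The set $\mathcal P^{ms}$ contains the distributions under which $\tilde z_p$ and $-\tilde z_p$ have the same law for each $p$. Sums of the components need not be symmetric [3].

*Marginal unimodality.* The set $\mathcal P^{mu}$ contains the distributions under which each $\tilde z_p$ is unimodal about zero. That is, apart from a possible atom at zero, $\tilde z_p$ has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

The quantities $v^c$ and $v^{ms}$ are the values of (1) over $\mathcal P(\Sigma)$ and $\mathcal P(\Sigma)\cap\mathcal P^{ms}$. Let $v^s$ be the value over $\mathcal P(\Sigma)\cap\mathcal P^s$. Averaging a distribution with its reflection retains at least half of its violation probability. Hence

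$$\tfrac12(1-v^c)\ \le\ 1-v^s\ \le\ 1-v^{ms}\ \le\ 1-v^c .$$

*Remark 1* These values do not change if the covariance matrix must equal $\Sigma$. Indeed, let a feasible $\mathbb P$ have covariance matrix $\Sigma'\preccurlyeq\Sigma$. Give weight $1-\theta$ to $\mathbb P$ and weight $\theta$ to the centered normal law with covariance matrix $(\Sigma-(1-\theta)\Sigma')/\theta$, and let $\theta\downarrow0$.

### 2.3 An Example

Replacing marginal symmetry by point symmetry can produce false safety certificates.

*Example 1 (A Triangle)* Put mass $\epsilon/3$ on each of $(1,-1)$, $(-1,0)$ and $(0,1)$, and mass $1-\epsilon$ on the origin. Both marginals are symmetric. Let $\Sigma$ be the covariance matrix. The three points lie on the ellipse $q(z)=z_1^2+z_1z_2+z_2^2=1$, and $\mathbb E[q(\tilde z)]\le\epsilon$ throughout $\mathcal P(\Sigma)$. The tangents at these points define the safety constraints

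$$z_1-z_2\le2,\qquad -2z_1-z_2\le2,\qquad z_1+2z_2\le2 .$$

Markov's inequality gives $v^c\ge1-\epsilon$. Moving the three points slightly outward and reducing their mass shows that $v^{ms}=v^c=1-\epsilon$.

If $z$ and $-z$ are both unsafe, then $q(z)>4/3$. So the number of unsafe points among $z$ and $-z$ is at most $\frac32q(z)$, and $v^s\ge1-\frac34\epsilon$.

## 3 Uncertainty Quantification

The proof of Theorem 1 has three steps.

First, we choose a safe set that circumscribes an ellipsoidal cylinder with a two-dimensional axis. By the usual complementary slackness argument for Chebyshev bounds [14], an extremal distribution consists of a discrete label $\iota$ and a vector $w\in\mathbb R^2$ along the axis. The components of $\tilde z$ become random variables of the form $\ell^\top w+a(\iota)$, where we are free to design the directions $\ell$ and the offsets $a$.

Second, the symmetry of these variables imposes linear equations on the conditional characteristic functions of $w$. These equations alone cannot confine $w$ to a line or a lattice, because they survive the addition of independent symmetric noise to $w$. We exclude such noise with a variance identity (Lemma 5). It forces $w$ to vanish on certain labels, yet allows $w$ to range over all of $\mathbb Z^2$ on others. The use of odd test functions to bound a variance goes back to work on the symmetrization of Bernoulli variables [8, 12].

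Third, we use the equations to simulate a counter machine, with the prime power encoding of Minsky [11] and Conway [4].

The same construction rules out reformulations of the kind derived in [6]. Recall that a structure over the real field is *o-minimal* if each of its definable subsets of $\mathbb R$ is a finite union of points and intervals [5]. Definable sets are closed under Boolean operations and projections. The semialgebraic sets form such a structure, and so do the sets definable with the help of the exponential function [18].

**Theorem 2 (No Finite Reformulation)** *For $P$ and $J$ as in Theorem 1, the function $(\Sigma,S)\mapsto v^{ms}(\Sigma,S,\mathbf e)$, restricted to $\Sigma\succ0$, is not definable in any o-minimal structure over the real field.*

In particular, $v^{ms}$ is not the value of a program of fixed finite size over linear, second-order, semidefinite, power and exponential cones whose coefficients depend semialgebraically on $(\Sigma,S)$. Adding finitely many binary variables or nonconvex polynomial constraints does not help.

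With confidence sets, the obstruction extends to approximation and to unimodality. The proof stores counters in the scales of real numbers, an idea familiar from piecewise affine dynamics [2].

**Theorem 3 (Confidence Sets)** *Let $\mathcal S$ be one of $\mathcal P^{ms}$, $\mathcal P^{mu}$ and $\mathcal P^{ms}\cap\mathcal P^{mu}$. From a two-counter machine one can compute a simple nested moment ambiguity set $\mathcal P^n$, a rational vector $s$ and a rational $\delta>0$ such that $\mathcal P=\mathcal P^n\cap\mathcal S$ is nonempty and*

$$\inf_{\mathbb P\in\mathcal P}\mathbb P[s^\top\tilde z\le0]\quad\begin{cases}=1&\text{if the machine halts when started with empty counters},\\ \le1-\delta&\text{otherwise}.\end{cases}$$

*Hence no algorithm evaluates (1) on this class to a given additive accuracy. For $\mathcal S=\mathcal P^{ms}$, no expectation constraints are needed.*

## 4 Chance Constrained Programming

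Under covariance information, a single decision variable on the right-hand side already makes it impossible to recognize optimal solutions of (2).

**Theorem 4 (Covariance Information)** *Fix a rational $\epsilon\in(0,1)$, and let $P$ and $J$ be as in Theorem 1.*

*(i) No algorithm decides, given rational $\Sigma\succ0$ and $S$, whether $x=1$ is optimal in*

$$\min\{x\in[\tfrac12,1]:\ v^{ms}(\Sigma,S,x\mathbf e)\ge1-\epsilon\},$$

*even if $x=1$ is known to be feasible.*

*(ii) The set $\{(\Sigma,S,t):\Sigma\succ0,\ t>0,\ v^{ms}(\Sigma,S,t)\ge1-\epsilon\}$ is not definable in any o-minimal structure over the real field.*

With confidence sets, one cannot even check whether a given decision is feasible.

**Theorem 5 (Individual Chance Constraints)** *Fix a rational $\epsilon\in(0,\frac12)$, and let $\mathcal S$ be as in Theorem 3. No algorithm decides whether*

$$\inf_{\mathbb P\in\mathcal P^n\cap\mathcal S}\mathbb P[s^\top\tilde z\le0]\ge1-\epsilon,$$

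*given a rational vector $s$ and a simple nested moment ambiguity set $\mathcal P^n$ that meets $\mathcal S$.*

## 5 Approximation Algorithm

Rounding each component by an odd function preserves marginal symmetry. This suggests restricting (1) to a symmetric grid. For $k\in\mathbb N$ let

$$\mathcal G_k=\{0\}\cup\{\pm(1+1/k)^i:\ i\in\mathbb Z,\ |i|\le k^3\},$$

and let $v_k$ be the value of the following semidefinite program in the weights $\pi_z\ge0$, $z\in\mathcal G_k^P$:

$$\begin{aligned}\min\quad&\sum_{z:\,Sz\le t}\pi_z\\ \text{s.t.}\quad&\sum_z\pi_z=1,\qquad\sum_z\pi_z\,zz^\top\preccurlyeq\Sigma,\\ &\sum_{z:\,z_p=g}\pi_z=\sum_{z:\,z_p=-g}\pi_z\qquad\forall g\in\mathcal G_k,\ \ p=1,\dots,P.\end{aligned}\tag{3}$$

**Theorem 6 (Approximation)** *Assume that $\Sigma\succcurlyeq\sigma^2I$ with $\sigma>0$, and that $t_j\ge d\|s_j\|_2$ for all $j$ with $d>0$. Put $T=\operatorname{tr}\Sigma$ and $B=\sqrt P(1+5\sqrt T)$. Then*

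$$0\ \le\ v_k-v^{ms}(\Sigma,S,t)\ \le\ \Big(2+8T+\frac{2B}\sigma+\frac{B^2}{d^2}\Big)k^{-2/3}.$$

Program (3) has $(4k^3+3)^P$ variables. For a fixed instance, its size is thus polynomial in the inverse accuracy, with an exponent proportional to $P$.

If $v^{ms}>1-\epsilon$, then solving (3) for $k=1,2,\dots$ eventually proves it. The problem in Theorem 1 is therefore equivalent to the halting problem, and no computable bound tells us when this search may be abandoned.

## 6 Summary

Table 1 compares joint and marginal structural information.

**Table 1** Complexity of problem (1). The results from [6] hold under the regularity conditions stated there.

| Moment information | No structure or point symmetry | Symmetric marginals | Unimodal marginals |
|---|---|---|---|
| Mean and covariance ($\Sigma\succ0$, $t>0$) | Semidefinite program [6] | Strict threshold undecidable, no finite reformulation, approximable (Theorems 1, 2, 6) | Not settled here |
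| Nested polyhedral confidence sets | Linear program [6] | Not approximable (Theorem 3) | Not approximable (Theorem 3) |

The dimension in Theorem 1 comes from a universal machine and has not been optimized. The instances have correlated components and an unbounded safe set. We do not know whether the theorem holds for diagonal $\Sigma$, for $J=1$, or with the weak inequality $v^{ms}\ge1-\epsilon$ in place of the strict one.

## Appendix: Proofs

We omit the tildes on random variables from now on.

A *counter machine* has finitely many states and finitely many counters with values in $\{0,1,\dots\}$. An instruction either increments one counter, or tests one counter for zero and decrements it if it is positive. The next state may depend on the outcome of the test. We use two classical facts [11].

**(M1)** There is a counter machine for which the following set $H$ is undecidable, and indeed equivalent to the halting problem. It consists of all $n\ge0$ such that the machine halts when started with $n$ in its first counter and zero in the others.

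**(M2)** It is undecidable whether a given two-counter machine halts when started with empty counters.

We first replace the set of unsafe points by the closed set $F=\{z:\max_js_j^\top z\ge1\}$. For $r>0$ put

$$\mathbb P^{[r]}=(1-r^{-2})\delta_0+r^{-2}\,r_\#\mathbb P .$$

This is a probability measure whenever $r^2\ge\mathbb P[z\ne0]$. It has the same second moments as $\mathbb P$, and it inherits a zero mean and symmetric marginals.

**Lemma 1** *We have $1-v^{ms}(\Sigma,S,\mathbf e)=\max\{\mathbb P[F]:\mathbb P\in\mathcal P(\Sigma)\cap\mathcal P^{ms}\}$, and the maximum is attained.*

*Proof.* Every unsafe point lies in $F$. Conversely, for $r>1$ the unsafe points have probability at least $r^{-2}\mathbb P[F]$ under $\mathbb P^{[r]}$. This proves the identity with a supremum.

The ambiguity set is tight. It is also weakly closed: symmetry passes to weak limits, $\mathbb E[(a^\top z)^2]$ is lower semicontinuous for each $a$, and integrable symmetric variables have mean zero. The upper semicontinuous function $\mathbb P\mapsto\mathbb P[F]$ therefore attains its supremum. ∎

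Next we express (M1) through maps that never increase an integer. Call $C\subseteq\mathbb N$ *periodic* if there is $M\in\mathbb N$ such that $n\in C\Leftrightarrow n+M\in C$ for all $n\in\mathbb N$. A *rule* $(q,C,\rho,q')$ consists of two states $q,q'$, a periodic set $C$ and a rational $\rho\in(0,1]$ with $\rho C\subseteq\mathbb N$.

**Lemma 2** *There are a finite set of states including $\mathrm{in}$ and $\mathrm{out}$, a periodic set $C_0$, and finitely many rules with the following property. Let $(R_q)$ be the smallest family of subsets of $\mathbb N$ such that $C_0\subseteq R_{\rm in}$ and $\rho(R_q\cap C)\subseteq R_{q'}$ for every rule. Then $2^n\in R_{\rm out}$ if and only if $n\in H$.*

*Proof.* Let the machine in (M1) have counters $1,\dots,k$, and add a counter $0$. In a new state $\mathrm{in}$, the machine may increment counters $0$ and $1$ together any number of times before entering its original initial state. After halting, it empties counters $1,\dots,k$ and enters a new state $\mathrm{out}$. Started with empty counters, this nondeterministic machine can reach $\mathrm{out}$ with exactly the counter vectors $(n,0,\dots,0)$, $n\in H$.

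Choose distinct primes $r_0=2,r_1,\dots,r_k$ and a prime $f>r_0\cdots r_k$. Let an integer encode the vector of exponents of $r_0,\dots,r_k$ in its factorization. Let $C_0$ consist of the integers that encode zero.

Consider a transition from $q$ to $q'$ that changes the counters by $(d_0,\dots,d_k)\in\{-1,0,1\}^{k+1}$. Let $C$ consist of the multiples of $f$ whose counter vectors permit this transition, and put $\rho=f^{-1}\prod_ir_i^{d_i}$. This defines a rule.

Every element of $R_q$ encodes a counter vector that is reachable in state $q$. Conversely, a run with $L$ steps that reaches $\mathrm{out}$ with $(n,0,\dots,0)$ carries $f^L\in C_0$ to $2^n$. ∎

We now translate the rules into equations between probability measures on $\mathbb R$. Call such a measure *tame* if it is symmetric, is supported on $\mathbb Z$, and has mass at most $4^{-|n|}$ at each $n$. For $A\subseteq\mathbb N$, let $\Lambda_A$ be the tame measure with mass $4^{-n}$ at each of $\pm n$ for $n\in A$ and with its remaining mass at zero. That remainder is at least $1/3$.

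Write $\lambda\sqsubseteq\lambda'$ for the equation $\lambda+\sigma=\lambda'+\delta_0$, where $\sigma$ is a new unknown probability measure. This equation implies that $\lambda\le\lambda'$ away from zero. Conversely, if $\lambda$ and $\lambda'$ are tame and $\lambda\le\lambda'$ away from zero, then it holds with a tame $\sigma$.

For real parameters $m\ge1$ and $\omega\in(0,\frac14]$, the system $\mathsf E(m,\omega)$ has an unknown $\lambda_q$ for each state, three unknowns $\alpha,\alpha',\alpha''$ for each rule, and a further unknown $\sigma_0$. All unknowns are probability measures on $\mathbb R$. The equations are

$$\Lambda_{C_0}\sqsubseteq\lambda_{\rm in},\tag{4}$$

$$\lambda_q+\delta_0=\alpha+\alpha',\qquad\alpha'\sqsubseteq\Lambda_{\mathbb N\setminus C},\qquad\alpha''=\rho_\#\alpha,\qquad\alpha''\sqsubseteq\lambda_{q'}\tag{5}$$

for each rule $(q,C,\rho,q')$, and

$$\lambda_{\rm out}+\sigma_0+\omega(\delta_m+\delta_{-m}-2\delta_0)=\Lambda_{\mathbb N}+\delta_0.\tag{6}$$

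**Lemma 3** *(a) If $m\in\mathbb N\setminus R_{\rm out}$, then $\mathsf E(m,4^{-m})$ has a solution in tame measures.*

*(b) If $\mathsf E(m,\omega)$ has a solution, then $m\in\mathbb N$. If moreover $\omega=4^{-m}$, then $m\notin R_{\rm out}$.*

*Proof.* (a) Take $\lambda_q=\Lambda_{R_q}$, $\alpha=\Lambda_{R_q\cap C}$, $\alpha'=\Lambda_{R_q\setminus C}$ and $\sigma_0=\Lambda_{\mathbb N\setminus(R_{\rm out}\cup\{m\})}$. For $n\in R_q\cap C$, the measure $\alpha''=\rho_\#\alpha$ has mass $4^{-n}\le4^{-\rho n}$ at $\rho n\in R_{q'}$. So $\alpha''$ is tame and is dominated by $\lambda_{q'}$ away from zero.

(b) By (4), $\lambda_{\rm in}$ has an atom at each point of $C_0$. Suppose that $\lambda_q$ has an atom at $n\in C$ for some rule $(q,C,\rho,q')$. By (5), $\alpha'$ has no atom at $n$, so $\alpha$ has one, and hence $\lambda_{q'}$ has an atom at $\rho n$. It follows that each $\lambda_q$ has an atom at every point of $R_q$. Equation (6) gives $\lambda_{\rm out}(\{m\})+\omega\le\Lambda_{\mathbb N}(\{m\})$, which implies both claims. ∎

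The next lemma removes the dilations in (5) by passing to the plane. Let $G$ be the probability measure on $\mathbb Z$ with $G(\{n\})=2^{-|n|}/3$. Its variance is $4$, and $\hat G(\xi)=1/(5-4\cos\xi)$.

**Lemma 4** *There is a finite system $\mathsf F(m,\omega)$ of equations for probability measures $\mu_1,\dots,\mu_n$ on $\mathbb R^2$, each of the form*

$$\sum_{j=1}^n\sum_{k=1}^N\sin(a_{jk}\xi)\,\hat\mu_j(\xi\ell)+\sum_r\kappa_r\sin(\beta_r\xi)=0\qquad\forall\xi\in\mathbb R,\tag{7}$$

*with the following properties. The number $N\ge3$ is common to all equations. Each equation has its own direction $\ell\in\mathbb Q^2$, integers $a_{jk}$, weights $\kappa_r>0$ and frequencies $\beta_r$.*

*(a) Only the values of the $\kappa_r$ and $\beta_r$ depend on $(m,\omega)$. They do so affinely, with rational coefficients.*

*(b) Every equation satisfies $\sum_{j,k}a_{jk}+\sum_r\kappa_r\beta_r=0$.*

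*(c) If $\mathsf F(m,\omega)$ is solvable, then so is $\mathsf E(m,\omega)$.*

*(d) If $\mathsf E(m,\omega)$ has a tame solution, then $\mathsf F(m,\omega)$ has a solution in point symmetric measures $\mu_j\le9\,G\otimes G$.*

*Proof.* If $A$ has period $M$, then

$$(4^M+4^{-M})\Lambda_A(\{n\})=\Lambda_A(\{n-M\})+\Lambda_A(\{n+M\})\qquad\text{for }|n|>M.$$

Hence $(4^M+4^{-M}-2\cos M\xi)\hat\Lambda_A(\xi)$ is a cosine polynomial with rational coefficients. The first factor has no zeros, so this identity determines $\Lambda_A$. We may therefore treat each $\Lambda_A$ in (4)–(6) as a further unknown subject to this identity.

Number all unknowns as $\lambda_1,\lambda_2,\dots$. Every equation is now either a dilation $\lambda_k=\rho_\#\lambda_j$ or has the form $\sum_jc_j(\xi)\hat\lambda_j(\xi)+c_0(\xi)=0$. Here the $c_j$ are rational cosine polynomials, except that $c_0$ contains the additional term $2\omega(\cos m\xi-1)$ in the case of (6).

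For each $\lambda_j$ introduce a planar unknown $\mu_j$ with the equation $\hat\mu_j(\xi(1,-1))=1$, which confines it to the diagonal. Replace $\hat\lambda_j(\xi)$ by $\hat\mu_j(\xi\mathbf e_1)$. Replace each dilation by a new planar unknown $\mu$ with the equations

$$\hat\mu(\xi(\rho,-1))=1,\qquad\hat\mu(\xi\mathbf e_1)=\hat\mu_j(\xi\mathbf e_1),\qquad\hat\mu(\xi\mathbf e_2)=\hat\mu_k(\xi\mathbf e_2).$$

They say that $\mu$ lives on the line $w_2=\rho w_1$ and has marginals $\lambda_j$ and $\lambda_k$. This proves (c).

A tame solution yields point symmetric measures on $\{w\in\mathbb Z^2:|w_2|\le|w_1|\}$. Their mass at $w$ is at most $4^{-|w_1|}\le2^{-|w_1|-|w_2|}$, which proves (d).

Each equation now reads $\sum_jc_j(\xi)\hat\mu_j(\xi\ell)+c_0(\xi)=0$ for a single direction $\ell$. Multiply it by $\sin\xi$. By continuity, this does not change its solutions. Expand the products by

$$2\sin\xi\cos a\xi=\sin((1+a)\xi)+\sin((1-a)\xi),$$

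and clear the denominators in the coefficients of the $\hat\mu_j$. Absorb signs by $-\sin a\xi=\sin(-a\xi)$, write integer multiples as repeated terms, and pad with terms having $a_{jk}=0$. This gives the form (7) and property (a).

Finally, every equation balances total masses, that is, $\sum_jc_j(0)+c_0(0)=0$. Differentiating $\sin\xi\,(\sum_jc_j(\xi)+c_0(\xi))$ at zero gives (b). ∎

The following identity is the source of all rigidity in the construction. Put $h=49/15$. Define functions $b_0,\dots,b_6$ on $\{*,0,1,\dots,7\}$ that vanish at $*$ and satisfy

$$(b_0(0),\dots,b_0(7))=(-1,1,1,1,1,1,-2,-2),\qquad b_i(c)=h\,(\mathbb I_{[c=i]}-\mathbb I_{[c=7]})\quad(1\le i\le6).$$

**Lemma 5** *Let the random variable $c$ take each of the values $0,\dots,7$ with probability $\pi$, and the value $*$ otherwise. Let $x$ be square integrable. Assume that $x$ and all $x+b_i(c)$ are symmetric about zero, and that $\mathbb E[b_i(c)x]=0$ for $i=0,\dots,6$. Then*

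$$\mathbb E[x^2]=28\pi+\mathbb E[x^2;c=*]+8\,\mathbb E[x^2;c=0].$$

*Proof.* Fix $i$ and write $b=b_i(c)$. Let $\phi_R(u)$ be the cube of the projection of $u$ onto $[-R,R]$. This function is odd and bounded, so $\mathbb E[\phi_R(x+b)-\phi_R(x)]=0$. The integrand is at most $3|b|(|x|+|b|)^2$ in absolute value. Letting $R\to\infty$, dominated convergence gives

$$\mathbb E[3bx^2+3b^2x+b^3]=0.\tag{8}$$

Put $m_k=\mathbb E[x;c=k]$ and $u_k=\mathbb E[x^2;c=k]$. The conditions $\mathbb E[b_i(c)x]=0$ for $i\ge1$ show that $m_1=\dots=m_7$. The condition for $i=0$ then gives $m_0=m_7$.

For $1\le i\le6$, equation (8) reads $u_i=u_7-2hm_7$. For $i=0$ it reads

$$-u_0+u_1+\dots+u_5-2u_6-2u_7+14m_7-4\pi=0,$$

so that $u_7=u_0+4\pi+(6h-14)m_7$. Therefore

$$u_1+\dots+u_7=7u_7-12hm_7=7u_0+28\pi+(30h-98)m_7 .$$

The last term vanishes by the choice of $h$. Adding $u_*+u_0$ proves the claim. ∎

We now encode $\mathsf F(m,\omega)$ by labels and probes. A *probe* $p$ consists of a direction $\ell_p\in\mathbb Q^2$ and a real function $a_p$ on the labels, called its *offset*.

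*Labels.* There is a label $*$ of probability $\pi_*=1-\epsilon$. Every other label $i$ has a probability $\pi_i$ and a class $(c_1(i),c_2(i))\in\{0,\dots,7\}^2$. We put $c_1(*)=c_2(*)=*$. The other labels are as follows.

- For each $j\le n$ and $k\le N$, a *copy label* $(j,k)$ of class $(1,1)$ and probability $\eta$.
- For each term $\kappa_r\sin(\beta_r\xi)$ of each equation, a *term label* of class $(0,0)$ and probability $\eta\kappa_r$.
- For each ordinary probe $p$ listed below, two *private labels* $p^+,p^-$ of class $(0,0)$ and probability $\eta$ each.
- For each of the 64 classes, a *filler label* that raises the total probability of that class to $\epsilon/64$.

Choose $\eta$ so that the copy, term and private labels have total probability $\epsilon/640$. All labels then have positive probability.

*Probes.* There are 14 *core probes* $(\mathbf e_d,\,b_i\circ c_d)$, where $d=1,2$ and $i=0,\dots,6$. In addition, each direction $\ell$ that occurs in $\mathsf F(m,\omega)$ has the following *ordinary probes*. We describe them by base offsets $a^\circ_p$, which vanish wherever they are not specified.

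- **(P0)** One probe with $a_p^\circ=0$.
- **(P1)** For each $j$ and each ordered pair $k\ne k'$, a probe with $a_p^\circ=1$ on $(j,k)$ and $a_p^\circ=-1$ on $(j,k')$.
- **(P2)** For each equation (7) with direction $\ell$, a probe with $a_p^\circ=a_{jk}$ on $(j,k)$ and $a_p^\circ=\beta_r$ on the term labels of that equation.

The offset $a_p$ of an ordinary probe equals $\pm1$ on $p^\pm$ and agrees with $a_p^\circ$ elsewhere.

All offsets have mean zero under $\pi$. For (P2) this is Lemma 4(b), and for the other probes it is immediate.

The offsets are also linearly independent. Indeed, evaluating a vanishing linear combination at $p^+$ and $p^-$ shows that the coefficient of each ordinary probe $p$ is zero. What remains is a function of $c_1$ plus a function of $c_2$, each with mean zero. Their sum vanishes on all 64 classes, so both vanish. Finally, $b_0,\dots,b_6$ are linearly independent.

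A *realization* is a random pair $(\iota,w)$, where $\iota$ is a label with law $\pi$ and $w\in\mathbb R^2$, such that

- **(R1)** $w_1$, $w_2$ and all $\ell_p^\top w+a_p(\iota)$ are symmetric about zero;
- **(R2)** $\mathbb E[ww^\top]\preccurlyeq\frac72\epsilon I$, and $\mathbb E[a_p(\iota)w]=0$ for all probes $p$.

**Lemma 6** *If $\mathsf E(m,\omega)$ has a tame solution, then a realization exists. If a realization exists, then $\mathsf E(m,\omega)$ is solvable, and $w=0$ almost surely on $\{\iota=*\}$.*

*Proof.* For a given direction $\ell$, write $f_i(\xi)=\mathbb E[e^{\mathrm i\xi\ell^\top w}\mid\iota=i]$. Recall that a random variable is symmetric if and only if its characteristic function is real.

Suppose first that a tame solution exists, and take $\mu_1,\dots,\mu_n$ from Lemma 4(d). Put $G_0=\delta_0$ and $G_c=G$ for $c=1,\dots,7$. Define the conditional law of $w$ as follows. It is $\delta_0$ on the label $*$. It is $G_c\otimes G_{c'}$ on every label of class $(c,c')\ne(1,1)$. It is $\mu_j$ on the copy label $(j,k)$. On the filler label of class $(1,1)$ it is the normalization of

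$$\frac\epsilon{64}\,G\otimes G-\eta N\sum_j\mu_j .$$

This measure is nonnegative because $9\eta Nn\le9\epsilon/640$.

Conditional on any class $(c,c')$, the vector $w$ now has law $G_c\otimes G_{c'}$. Hence $\mathbb E[ww^\top]=\frac78\epsilon\cdot4I$. Conditional on any label, $w$ is point symmetric. This gives (R2) and the symmetry of $w_1$ and $w_2$, and it shows that all $f_i$ are real.

It remains to check that $\sum_i\pi_i\sin(\xi a_p(i))f_i(\xi)=0$ for each probe $p$. The contributions of the two private labels of an ordinary probe cancel. For (P0), (P1) and the core probes with $i\ge1$, all remaining contributions vanish or cancel. For (P2), the sum is $\eta$ times the left-hand side of (7). For the core probes with $i=0$, it is

$$\frac\epsilon8\Big(-\sin\xi+\frac{5\sin\xi-2\sin2\xi}{5-4\cos\xi}\Big)=0 .$$

Conversely, let $(\iota,w)$ be a realization. Apply Lemma 5 to $x=w_d$ and $c=c_d(\iota)$ with $\pi=\epsilon/8$. Since $\mathbb E[w_d^2]\le28\pi$, we find that $w_d=0$ almost surely when $c_d(\iota)\in\{*,0\}$. Thus $w=0$ on the label $*$, on the term labels and on the private labels.

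Fix a direction $\ell$ and an ordinary probe $p$ with this direction. The labels $p^\pm$ contribute the real number $2\eta\cos\xi$ to the characteristic function of $\ell^\top w+a_p(\iota)$. If $a_p$ is replaced by $a_p^\circ$, they contribute $2\eta$. Hence $\ell^\top w+a_p^\circ(\iota)$ is symmetric as well. Subtracting the resulting identity for (P0) gives

$$\operatorname{Im}\sum_i\pi_i\big(e^{\mathrm i\xi a_p^\circ(i)}-1\big)f_i(\xi)=0.\tag{9}$$

For the two probes (P1) that belong to $(k,k')$ and $(k',k)$, equation (9) becomes

$$\operatorname{Im}\Big[(e^{\pm\mathrm i\xi}-1)\big(f_{(j,k)}(\xi)-\overline{f_{(j,k')}(\xi)}\big)\Big]=0 .$$

The numbers $e^{\mathrm i\xi}-1$ and $e^{-\mathrm i\xi}-1$ are linearly independent over $\mathbb R$ whenever $\sin\xi\ne0$. By continuity, $f_{(j,k)}=\overline{f_{(j,k')}}$ for all $k\ne k'$. As $N\ge3$, the functions $f_{(j,1)},\dots,f_{(j,N)}$ are equal and real.

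Let $\mu_j$ be the law of $w$ given $\iota=(j,1)$. It does not depend on $\ell$, and $f_{(j,k)}(\xi)=\hat\mu_j(\xi\ell)$ for every $k$. Since $f_i=1$ on the term labels, equation (9) for a probe (P2) is $\eta$ times (7). So the $\mu_j$ solve $\mathsf F(m,\omega)$, and Lemma 4(c) applies. ∎

**Lemma 7** *There are integers $P,J$, independent of $\epsilon$, $m$ and $\omega$, and matrices $\Sigma\succ0$ and $S$ of sizes $P\times P$ and $J\times P$ with the following properties. For rational $\epsilon$, their entries are rational functions of $(m,\omega)$ with rational coefficients.*

*(a) We have $v^c(\Sigma,S,\mathbf e)=1-\epsilon$.*

*(b) We have $v^{ms}(\Sigma,S,\mathbf e)=1-\epsilon$ if and only if a realization exists. In that case some $\mathbb P\in\mathcal P(\Sigma)\cap\mathcal P^{ms}$ satisfies $\mathbb P[F]=\mathbb P[z\ne0]=\epsilon$.*

*Proof.* Let $i$ range over the labels other than $*$, and let $a(i)$ be the vector of all offsets at $i$. Consider vectors $y$ with one coordinate $y_p$ per probe and one coordinate $y_i$ per label $i$. Put

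$$y^{i,\pm}=(a(i),\pm\mathbf e_i),\qquad\gamma=\Big(1+\sum_i\|a(i)\|_2^2\Big)^{-1},\qquad\Gamma=\operatorname{diag}\Big(\gamma I,\ \big(1-\gamma\|a(i)\|_2^2\big)_i\Big).$$

Then $\Gamma\succ0$, and all points $y^{i,\pm}$ lie on the ellipsoid $y^\top\Gamma y=1$.

Let $\nu$ give mass $\pi_i/2$ to each $y^{i,\pm}$ and mass $1-\epsilon$ to the origin. Its mean is zero, and its covariance matrix is

$$\Sigma_y=\operatorname{diag}\Big(\sum_i\pi_i\,a(i)a(i)^\top,\ (\pi_i)_i\Big).$$

This matrix is positive definite because the offsets are linearly independent. Moreover, $\langle\Gamma,\Sigma_y\rangle=\epsilon$.

Define an invertible linear map $U$ by

$$z=U(w,y)=\big(w,\ (\ell_p^\top w+y_p)_p,\ (y_i)_i\big),$$

and put $\Sigma=U\operatorname{diag}(\frac72\epsilon I,\Sigma_y)U^\top$. Let $Sz\le\mathbf e$ be the system of all inequalities $(y^{i,\pm})^\top\Gamma y\le1$, written in terms of $z$. The claims about sizes and entries follow from Lemma 4(a).

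By the Cauchy–Schwarz inequality, $y^\top\Gamma y\ge1$ on $F$, with equality only if $y$ is one of the points $y^{i,\pm}$. Thus every $\mathbb P\in\mathcal P(\Sigma)$ satisfies

$$\mathbb P[F]\le\mathbb E[y^\top\Gamma y]\le\langle\Gamma,\Sigma_y\rangle=\epsilon.\tag{10}$$

Let $\mathbb P$ be the law of $U(0,y)$ with $y\sim\nu$. For $r>1$, the distribution $\mathbb P^{[r]}\in\mathcal P(\Sigma)$ has violation probability $\epsilon/r^2$. This proves (a).

Given a realization, put $y=0$ if $\iota=*$, and $y=y^{\iota,\pm}$ with an independent fair sign otherwise. Then $y\sim\nu$ and $\mathbb E[wy^\top]=0$. By (R1) and (R2), the law of $U(w,y)$ belongs to $\mathcal P(\Sigma)\cap\mathcal P^{ms}$. By Lemma 6 it satisfies $\mathbb P[F]=\mathbb P[z\ne0]=\epsilon$. Lemma 1 and (10) now give $v^{ms}=1-\epsilon$.

Conversely, assume that $v^{ms}=1-\epsilon$. By Lemma 1, some $\mathbb P\in\mathcal P(\Sigma)\cap\mathcal P^{ms}$ attains equality throughout (10). The first equality forces $y$ to be $0$ or one of the $y^{i,\pm}$ almost surely. Put $\iota=*$ or $\iota=i$ accordingly.

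The matrix

$$\Delta=\operatorname{diag}(\tfrac72\epsilon I,\Sigma_y)-\mathbb E[(w,y)(w,y)^\top]$$

is positive semidefinite. The second equality in (10) says that $\langle\Gamma,\Delta_{yy}\rangle=0$. Hence $\Delta_{yy}=0$, and therefore $\Delta_{wy}=0$. From $\Delta_{yy}=0$ we get $\mathbb P[\iota=i]=\mathbb E[y_i^2]=\pi_i$. From $\Delta_{wy}=0$ and $\Delta_{ww}\succcurlyeq0$ we get (R2). The variables in (R1) are components of $z$ and hence symmetric. So $(\iota,w)$ is a realization. ∎

**Proof of Theorem 1.** Given $n$, put $m=2^n$ and $\omega=4^{-m}$, and compute the rational instance of Lemma 7. It satisfies $v^{ms}\ge v^c=1-\epsilon$. By Lemmas 3, 6 and 7, equality holds if and only if $m\notin R_{\rm out}$. By Lemma 2, we therefore have $v^{ms}>1-\epsilon$ if and only if $n\in H$. ∎

**Proof of Theorem 2.** Fix a rational $\epsilon\in(0,1)$. Let $\mathcal M$ be the set of real $m\ge1$ such that, for some $\omega\in(0,\frac14]$, the instance of Lemma 7 has $v^{ms}=1-\epsilon$. Lemmas 3, 6 and 7 give

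$$\mathbb N\setminus R_{\rm out}\subseteq\mathcal M\subseteq\mathbb N .$$

The set on the left is infinite because $R_{\rm out}$ is undecidable. So $\mathcal M$ is not a finite union of points and intervals. If $v^{ms}$ were definable in an o-minimal structure, then $\mathcal M$ would be definable in it as well, a contradiction. ∎

The proof of Theorem 3 needs a second simulation. It must use bounded sets, and it must avoid atoms away from zero so as to be compatible with unimodality.

A *polyhedral system* consists of nonempty rational polytopes $D_1,\dots,D_n$, an unknown probability measure $\mu_i$ on each $D_i$, and finitely many equations

$$\sum_{i\in A}(\ell_i)_\#\mu_i=\sum_{i\in B}(\ell_i)_\#\mu_i\qquad\text{on }(0,1].\tag{11}$$

Each equation has its own disjoint, possibly empty index sets $A,B$ and its own rational linear forms $\ell_i:D_i\to[0,1]$. The first equation has $A=\{1\}$. The *activity* of a solution is the mass on $(0,1]$ of the left-hand side of the first equation. A solution is *$c$-bounded* if both sides of every equation have a density of at most $c$ on $(0,1]$.

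**Lemma 8** *From a two-counter machine, started with empty counters, one can compute an integer $c\ge1$ and a polyhedral system that has a $c$-bounded solution. If the machine halts, every solution has activity zero. Otherwise some $c$-bounded solution has activity $2^{-7}$.*

*Proof.* All relations between measures in this proof are understood on $(0,\infty)$. At first we allow linear forms with values in $[0,2]$, positive rational coefficients, repeated unknowns and inequalities. These are removed at the end.

*Scales.* Let $A^-=\bigcup_{k\ge0}4^{-k}[0.9,1]$ and $A^+=\bigcup_{k\ge0}4^{-k}[1,1.1]$. Introduce unknowns $\theta^-$ on $[0.9,1]$, $\theta^+$ on $[1,1.1]$ and $\nu^\pm$ on $[0,2]$, subject to

$$\nu^\pm=\tfrac12\theta^\pm+\tfrac14\,(\tfrac14)_\#\nu^\pm .$$

Iteration gives $\nu^\pm=\frac12\sum_{k\ge0}4^{-k}(4^{-k})_\#\theta^\pm$, a measure of mass $2/3$. So $\nu^\pm$ is concentrated on $A^\pm\cup\{0\}$. If $\theta^\pm$ is uniform, then $\nu^\pm$ has density $5$ on $A^\pm$.

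*Codes.* A *code* is a vector $(x,y^-,y^+,d)\in[0,2]^4$ with

$$0\le y^+-y^-\le d/10,\qquad d\le y^+/10,\qquad d\le x-y^+\le2d .$$

It is *admissible* if $y^-\in A^-\cup\{0\}$ and $y^+,d\in A^+\cup\{0\}$. Represent the counter values $(a,b)$ by the interval

$$I(a,b)=4^{-a}+4^{-(a+b+2)}[1,3].$$

These intervals are pairwise disjoint and contain no power of $4$.

Consider an admissible code with $x>0$. Then $y^+>0$, so $y^+\in4^{-a}[1,1.1]$ for some $a\ge0$. Since $0.99y^+\le y^-\le y^+$ and $y^-\in A^-$, we have $y^-\le4^{-a}$. Hence $0\le y^+-4^{-a}\le d/10$.

If $d=0$, then $x=4^{-a}$. Otherwise $d\le y^+/10$ implies that $d\in4^{-(a+b+2)}[1,1.1]$ for some $b\ge0$. Then $x-4^{-a}\in[d,2.1d]$, and so $x\in I(a,b)$. For admissible codes we have thus shown that

$$x\in I(a,b)\iff y^+\in4^{-a}[1,1.1]\ \text{ and }\ d\in4^{-(a+b+2)}[1,1.1].\tag{12}$$

*Transitions.* A transition $\tau$ consists of a nonhalting state and one of the four patterns that specify which counters are zero. It determines the next state and the changes $(\Delta_a,\Delta_b)$ of the counters. Introduce an unknown $\mu_\tau$ on the polytope of all pairs of codes $(x,y^-,y^+,d)$ and $(\bar x,\bar y^-,\bar y^+,\bar d)$ that satisfy

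$$\tfrac12y^+\le4^{\Delta_a}\bar y^+\le2y^+,\qquad\tfrac12d\le4^{\Delta_a+\Delta_b}\bar d\le2d,\tag{13}$$

together with the following tests. If the pattern has $b=0$, require $d\ge y^+/32$. If it has $b>0$, require $d\le y^+/32$. If it has $a>0$, require $y^+\le\frac12$. This polytope contains the origin.

Require that the images of $\mu_\tau$ under $y^-$ and $\bar y^-$ are at most $\nu^-$, and that its images under $y^+$, $\bar y^+$, $d$ and $\bar d$ are at most $\nu^+$. Both codes are then admissible almost surely. If the pattern has $a=0$, require also that the image under $y^+$ is at most $\theta^+$.

Finally, introduce unknowns $\theta^0$ on $I(0,0)$ and $\lambda$ on $[0,2]$ with $\lambda\le\theta^0$. Let $q_0$ be the initial state. For each state $q$, impose

$$8\sum_{\tau\text{ leaves }q}x_\#\mu_\tau=\sum_{\tau\text{ enters }q}\bar x_\#\mu_\tau+\mathbb I_{[q=q_0]}\,\lambda.\tag{14}$$

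*Halting forces $\lambda=\delta_0$.* Let $(q_k,a_k,b_k)$, $k=0,1,\dots$, be the run of the machine. Suppose that a solution has $\lambda\ne\delta_0$. We show by induction that the right-hand side of (14) for $q_k$ gives positive mass to $I(a_k,b_k)$. For $k=0$ this follows from $\lambda\le\theta^0$.

If the claim holds for $k$, then some transition $\tau$ leaves $q_k$ and has $\mu_\tau[x\in I(a_k,b_k)]>0$. In particular, $q_k$ is not a halting state. By (12), the tests force $\tau$ to have the pattern of $(a_k,b_k)$. By (13), admissibility and (12), we then have $\bar x\in I(a_{k+1},b_{k+1})$ almost surely on this event. This completes the induction and shows that the machine never halts.

*Solutions.* Take $\theta^\pm$ and $\theta^0$ uniform. Placing $\lambda$ and all $\mu_\tau$ at the origin always gives a solution.

Now suppose that the machine runs forever, and put $h_k=4^{-(a_k+b_k+2)}$, so that $h_k\ge4^{-(k+2)}$. Let $\chi_k$ be the uniform law on the box

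$$x\in4^{-a_k}+h_k[1.5,2],\quad y^-\in4^{-a_k}-h_k[0,\tfrac1{20}],\quad y^+\in4^{-a_k}+h_k[0,\tfrac1{20}],\quad d\in h_k[1,1.1].$$

This box consists of admissible codes, and the marginal densities of $\chi_k$ are at most $20\cdot4^{k+2}$. Let $\tau_k$ be the transition taken at time $k$. Put

$$\mu_\tau=\sum_{k:\,\tau_k=\tau}2^{-10}8^{-k}\,\chi_k\otimes\chi_{k+1},\qquad\lambda=2^{-7}x_\#\chi_0,$$

and place the missing mass of each measure at the origin. These measures are supported on the required polytopes and satisfy (14). Away from zero, the marginal densities of each $\mu_\tau$ are at most

$$\sum_{k\ge0}2^{-10}8^{-k}\cdot20\cdot4^{k+3}=2.5 .$$

The density of $\lambda$ is at most $\frac14$. The measures $\nu^\pm$, $\theta^+$ and $\theta^0$ have densities $5$, $10$ and $8$ on the relevant sets, so all inequalities hold.

*Normalization.* Clear denominators and write integer multiples as repeated terms. Turn an inequality with $r$ terms on its larger side into an equation by adding $r$ times a new unknown on $[0,2]$ to its smaller side. Next, replace each term $\ell_\#\mu$ by a new unknown $\sigma$ on $[0,2]$, and add the equation $\ell_\#\mu=\sigma$. Finally, halve all linear forms.

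The result has the form (11), and we list first one of the added equations with $\mu=\lambda$. The density bounds above do not depend on the run, so they yield a computable $c$ for both solutions. ∎

**Proof of Theorem 3.** Take the system of Lemma 8. In each case we specify finitely many polytopes of $z$-values, called *cells*, with positive weights that sum to a number $W$. Cell number $i$ becomes a confidence set on which an auxiliary variable equals $i$, so these sets are pairwise disjoint. Its prescribed probability is its weight divided by $W$. A large box serves as $\mathcal C_I$.

Some cells are linear images of the polytopes $D_i$. Every probability measure on such a cell is the image of one on $D_i$, obtained for example by choosing lexicographically smallest preimages.

*Symmetry.* Use one component $z_p$ for each equation $p$. For each $i$, take a cell of weight one, namely the image of $D_i$ under the following map. Put $z_p=\ell_i$ if $i$ occurs on the left of equation $p$, put $z_p=-\ell_i$ if it occurs on the right, and put $z_p=0$ otherwise.

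Then $z_p$ is symmetric if and only if equation $p$ holds. The constraint $z_1\le0$ is violated with probability equal to the activity divided by $W$. Lemma 8 gives the claim with $\delta=2^{-7}/W$.

*Unimodality, with or without symmetry.* Use two components $z_p^L,z_p^R$ for each equation $p$. The cell of weight one that belongs to $D_i$ is now defined by $z_p^L=\ell_i$ if $i$ occurs on the left of equation $p$, and by $z_p^R=\ell_i$ if it occurs on the right. All other components vanish.

For each $p$, add four cells on which $z_p^L=z_p^R$ ranges over $[0,1]$, $[1,2]$, $[2,3]$ and $[-3,0]$, respectively, while all other components vanish. Their weights are $c$, $c$, $c$ and $3c$. Require that the positive part of every component has expectation $9c/(2W)$. Positive parts are linear on each cell, so further auxiliary variables express these conditions as linear expectation constraints.

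Suppose that $z_p^L$ is unimodal. Then $W$ times its law has a nonincreasing density $g$ on $(0,3]$, with $\int_1^2g=\int_2^3g=c$. Hence $g=c$ almost everywhere on $(1,3)$, and $g\ge c$ on $(0,1)$. The expectation constraint $\int_0^3u\,g(u)\,du=9c/2$ forces $g=c$ almost everywhere on $(0,1)$ too. The same holds for $z_p^R$.

The added cell over $[0,1]$ contributes the same measure to both components. Subtracting it shows that equation $p$ holds. Every distribution in $\mathcal P^n\cap\mathcal P^{mu}$ therefore yields a solution of the system.

Conversely, take a $c$-bounded solution. Use the mass $c$ of the added cell over $[0,1]$ to raise both sides of equation $p$ to density $c$, and place what remains at zero. Use uniform laws on the other three added cells. Every component is then a mixture of $\delta_0$ and the uniform law on $[-3,3]$, and the expectation constraints hold. This distribution lies in $\mathcal P^n\cap\mathcal P^{ms}\cap\mathcal P^{mu}$.

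The constraint $z_1^L-z_1^R\le0$ is violated with probability equal to the activity divided by $W$. Lemma 8 again gives the claim with $\delta=2^{-7}/W$.

In each case, evaluating (1) to accuracy $\delta/3$ would contradict (M2). ∎

**Proof of Theorem 4.** For an instance from Lemma 7, put $V(x)=1-v^{ms}(\Sigma,S,x\mathbf e)$. We have $V(1)\le\epsilon$, so $x=1$ is feasible. We claim that it is optimal if and only if $V(1)=\epsilon$.

Passing from $\mathbb P$ to $\mathbb P^{[1/x]}$ shows that $V(x)\le V(1)/x^2$ for $0<x\le1$. So if $V(1)<\epsilon$, then some $x\in[\frac12,1)$ is feasible.

If $V(1)=\epsilon$, take $\mathbb P$ from Lemma 7(b). For $x<1$ and $\max\{x,\sqrt\epsilon\}<r<1$, the measure $\mathbb P^{[r]}$ belongs to the ambiguity set. It violates $Sz\le x\mathbf e$ with probability $\epsilon/r^2>\epsilon$. This proves the claim.

Part (i) now follows as in the proof of Theorem 1. If the set in (ii) were definable, then by the claim so would be the set $\mathcal M$ from the proof of Theorem 2, which is impossible. ∎

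**Proof of Theorem 5.** Start from an instance in the proof of Theorem 3, with safety constraint $s^\top z\le0$ and value $v$. Add a component $z_0$ that vanishes on all old cells. Add two cells of probability $\epsilon$ each, on which $z_0$ ranges over $[0,1]$ and $[-1,0]$, respectively, while the old components vanish. Multiply the old cell probabilities and the prescribed expectations by $1-2\epsilon$.

Changing the atom at zero affects neither symmetry nor unimodality. Hence every feasible distribution, conditioned on the old cells, is feasible for the old instance. Conversely, every old feasible distribution extends to a new one by taking uniform laws on the two new cells.

The worst-case probability of $z_0+s^\top z\le0$ is therefore $\epsilon+(1-2\epsilon)v$. It is at least $1-\epsilon$ if and only if $v=1$, that is, if and only if the machine halts. ∎

**Proof of Theorem 6.** Every feasible point of (3) defines a distribution in $\mathcal P(\Sigma)\cap\mathcal P^{ms}$, so $v_k\ge v^{ms}$.

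For the other inequality, let $z$ have any law in this ambiguity set. Put $\eta=1/k$, $\theta=\eta^{2/3}$, $y=(1+\theta)z$ and $R_i=(1+\eta)^i$. Then

$$\sum_{i=1}^{k^3}(R_i^2-R_{i-1}^2)\,\mathbb P[\|y\|_\infty>R_i]\le\mathbb E\|y\|_2^2\le4T,\qquad R_i^2-R_{i-1}^2\ge\tfrac\eta2R_i^2 .$$

So some $R=R_i\ge1$ satisfies $R^2\,\mathbb P[\|y\|_\infty>R]\le8T\eta^2$. Let $E$ be the event $\|y\|_\infty\le R$.

Obtain $y'$ by rounding each component of $y$ toward zero to a point of $\mathcal G_k\cap[-R,R]$. The rounding map is odd, so $y'$ has symmetric marginals. The smallest positive grid point is at most $\eta$. Hence $|y_p-y'_p|\le\eta|y_p|+\eta$ on $E$. Outside $E$ we have $\|y'\|_2^2\le PR^2$. The error $\zeta=y'-y\,\mathbb I_{[E]}$ therefore satisfies

$$\big(\mathbb E\|\zeta\|_2^2\big)^{1/2}\le\eta\big(2\sqrt T+\sqrt P+\sqrt{8PT}\big)\le B\eta .$$

By the triangle inequality in $L^2$, it follows that $\mathbb E[y'y'^\top]\preccurlyeq r^2\Sigma$ for $r=1+\theta+B\eta/\sigma$. The mixture that gives weight $r^{-2}$ to the law of $y'$ and the remaining weight to $\delta_0$ is thus feasible in (3).

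If $s_j^\top z>t_j$, the event $E$ occurs and $\|\zeta\|_2\le\theta d$, then

$$s_j^\top y'>(1+\theta)t_j-\theta d\|s_j\|_2\ge t_j .$$

The violation probability of the mixture therefore falls short of that of $z$ by at most

$$8T\eta^2+\frac{B^2\eta^2}{\theta^2d^2}+2(r-1)\ \le\ \Big(8T+\frac{B^2}{d^2}+2+\frac{2B}\sigma\Big)k^{-2/3}.$$

Taking the supremum over the law of $z$ completes the proof. ∎
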